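# How Much Can Regulating eXplainable AI (XAI) Harm Consumers?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mohammadi, Malik, Derdenger and Srinivasan argue that requiring full explanations of AI decisions may hurt firms and consumers. We determine how large this harm can be. We keep their covered duopoly, with linear misfit costs and quadratic quality costs, but let the taste for quality have any bounded, atomless distribution. Let $\Lambda$ be the mean taste divided by the monopoly revenue from one unit of quality, and measure surplus net of the product's base value. As $\Lambda\to\infty$, no choice of explanation levels raises consumer surplus or welfare above $(4/9+o(1))\ln\Lambda$ times its value in the best equilibrium under full explanations. For a common mandated level the constant is $1/3$. A market with truncated Zipf tastes attains both constants. In that market, if firms share an XAI method, every mandate is worse than no regulation by an unbounded factor, both for consumers in aggregate and for each firm. However, harm by a large factor $k$ always falls on a fraction of customers that is exponentially small in $k$. The results cover all equilibria with deterministic XAI levels and with quality and price strategies of bounded support.

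## 1. Introduction

Rules that oblige firms to explain their AI decisions are meant to help customers. Mohammadi et al. (2022), henceforth MMDS, point out that such rules also change competition. An incomplete explanation suits some customers better than others, so it differentiates the firms, and a complete explanation removes this differentiation. MMDS conclude that a mandate of full explanations may leave firms and consumers worse off.

A policy-maker also needs to know the size of the loss. If it is never more than a few percent, a full mandate is a simple rule with little downside. We find the worst case over distributions of the taste for quality, which MMDS take to be uniform. The answer depends on one index, $\Lambda$: the value of a unit of quality to customers, divided by the revenue that a single-price monopolist can collect from it. There are three findings.

First, **the harm is unbounded, and equilibrium selection cannot remove it**. We give a family of markets with Zipf tastes and different XAI methods in which any fixed partial mandate yields at least $(1/3-o(1))\ln\Lambda$ times the consumer surplus of the full mandate. Both firms also earn unboundedly more. If the firms share a method, **no regulation at all beats every mandate**, by a factor of at least $(4/9-o(1))\ln\Lambda$. Each comparison holds between every equilibrium on one side and every equilibrium on the other.

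Second, **these examples are asymptotically the worst possible, including the constants $1/3$ and $4/9$**, when the benchmark is the best equilibrium of the full mandate. The matching ceiling holds for every bounded, atomless taste distribution and needs no concavity condition. It grows very slowly: if the highest taste is $H$ times the lowest, then $\Lambda\le 1+\ln H$, so the ceiling is $O(\ln\ln H)$.

Third, **a large aggregate harm is borne by very few customers**. If some choice of XAI levels beats the best full-mandate equilibrium by a large factor $k$, then all but an exponentially small fraction of customers still prefer the full mandate.

The mechanism is investment. Under full explanations, the marginal customer may care little about quality, and firms then invest little. Partial explanations put customers with many different tastes for quality on the margin. They do so only for those whose value for the quality gap is at most comparable to the misfit cost. The return to quality is therefore a truncated mean of tastes. It grows at most logarithmically in the misfit cost, while the damage from misfit grows linearly.

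These are asymptotic, worst-case results, and large factors require extremely dispersed tastes. We do not optimize the error terms, and the bounds give no numerical estimate for the uniform distribution, where $\Lambda=2$.

## 2. Background

### 2.1. XAI Regulations and Consumer Harm

MMDS compare mandatory, optional and unregulated XAI. Their Proposition 4 states that a full mandate may make everyone worse off. The argument rests on parameter regions where their analysis finds no equilibrium or finds that firms exit. They also report that mandatory XAI yields at least the welfare of optional XAI, and that a mandate can deliver equal explanation levels together with maximal welfare (their Section 5). They compare regulated and unregulated markets in a simplified model with binary prices and qualities, and leave the comparison open for the full model. Numbering here refers to their arXiv version. The journal version (Mohammadi et al., 2025) takes consumer surplus as the policy objective.

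We treat both objectives, keep prices and qualities continuous, and compare equilibria that we prove to exist. We know of no earlier worst-case bound on the harm.

### 2.2. Literature

Our analysis draws on three lines of research. The first is competition in two dimensions (Neven and Thisse, 1990; Wattal et al., 2009), including models in which firms choose transport rates (Dos Santos Ferreira and Thisse, 1996). These papers obtain closed forms from uniform distributions. We replace closed forms by an estimate that holds across distributions and in mixed equilibria.

The second concerns quality distortions. Spence (1975) observed that a firm responds to the marginal customer's taste for quality rather than the average taste. Armstrong and Vickers (2001) and Rochet and Stole (2002) showed that competition with independent brand preferences can remove the quality distortions of screening. Our mechanism builds on these ideas.

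The third is worst-case analysis of demand. Kremer and Snyder (2018) bound entry and pricing distortions through the share of surplus that a monopolist can extract, which is $1/\Lambda$ here, and identify truncated Zipf demand as the worst case. The index and the choice of example follow their work. The logarithmic growth of truncated Zipf means also drives bundling results of Hart and Nisan (2017). In our model, a comparison with the first best gives only a ceiling of order $\Lambda$. The true ceiling for XAI policy is exponentially smaller.

## 3. Theoretical Model

Firm $i\in\{1,2\}$ has an XAI method $e_i$, an XAI level $\xi_i\in[0,1]$, a quality $q_i\ge0$ and a price $p_i\ge0$. Its rival is $j$. Methods are exogenous and are either *different* ($e_1=0$, $e_2=1$) or the *same* ($e_1=e_2=1/2$). Each customer $(x,\theta)$ in a unit mass buys exactly one product and obtains

$$V+\theta q_i-p_i-\tau_i|x-e_i|,\qquad \tau_i=t(1-\xi_i). \tag{3.1}$$

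Here $t>0$ and $x$ is uniform on $[0,1]$. The taste $\theta$ is independent of $x$ and has an atomless distribution $F$ with bounded support in $[0,\infty)$. Firm $i$ earns $\pi_i=R_i-\beta q_i^2$, where $R_i$ is its revenue and $\beta>0$. With $F$ uniform on $[0,1]$, this is the market of MMDS.

Define

$$\mu=\mathbb E\theta,\qquad r=\max_{y\ge 0} y\Pr(\theta>y),\qquad \Lambda=\mu/r\ge1,\qquad L=1+\ln\Lambda .$$

We measure tastes in units of $r$, quality in units of $r/(2\beta)$ and money in units of $r^2/(2\beta)$. Thus **from now on $r=1$, $\beta=1/2$ and $\mu=\Lambda$**. Since $\Pr(\theta>y)\le\min\{1,1/y\}$, integration gives

$$\mathbb E\min\{\theta h,y\}\le h\bigl(1+\ln^+(y/h)\bigr)\qquad(h>0,\ y\ge0). \tag{3.2}$$

The letter $C$ and the notation $O(\cdot)$ refer to absolute constants, which may change from line to line. They do not depend on $F$, $t$, the XAI levels or the equilibrium.

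Our example is the **Zipf market** with parameter $H>1$:

$$\Pr(\theta>y)=\frac{H-y}{(H-1)y}\quad(1\le y\le H),\qquad t=2\mu. \tag{3.3}$$

Its density is $c/y^2$, where $c=H/(H-1)$. It has $r=1$ and $\mu=c\ln H$, so every $\Lambda>1$ occurs.

### 3.1. Market Structure

Firm 1's explanation advantage is $\varepsilon=\tau_2|x-e_2|-\tau_1|x-e_1|$. It is uniform on $[-a_2,a_1]$, where $a_i=\tau_j$ under different methods and $a_i=(\tau_j-\tau_i)^+/2$ under the same method. Put

$$w=a_1+a_2,\qquad \ell=\ln(e+w),\qquad D_i=\frac{w+a_i}{3w},\qquad \kappa_i=\frac23D_i,\qquad \kappa=\max\{\kappa_1,\kappa_2\},$$

with $D_i=1/2$ if $w=0$. The width $w$ measures how much the explanations differentiate the firms, and $D_i\in[1/3,2/3]$ is firm $i$'s market share at equal qualities.

Always $1/3\le\kappa\le4/9$. Equal levels give $\kappa=1/3$. We have $\kappa=4/9$ when exactly one firm explains fully, and also when firms with the same method have unequal levels.

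### 3.2. The Policy-Maker's Problem

Under **mandatory** XAI, both firms must use a level $\xi$. The *full mandate* is $\xi=1$. Under **optional** XAI, each firm picks from $\{0,\xi\}$, and under **unregulated** XAI it picks from $[0,1]$. We also consider **firm-specific** regulation, which sets $\xi_1$ and $\xi_2$ separately.

The objective is expected consumer surplus $CS$ or welfare $W=CS+\pi_1+\pi_2$. As in MMDS, both are net of $V$. A firm can avoid losses by choosing zero quality, so $CS\le W$ in equilibrium.

### 3.3. The Game

Levels, qualities and prices are chosen in that order, simultaneously within each stage. An *equilibrium* is a subgame-perfect equilibrium with deterministic levels. Qualities and prices may be mixed, with bounded support in each subgame. Some such restriction is needed, because even the Bertrand game has profitable equilibria with unbounded prices (Baye and Morgan, 1999). Firms may observe a public random signal just before pricing. The signal is used only to prove existence.

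**Lemma 1.** *The game that follows any pair of XAI levels has an equilibrium.*

### 3.4. The Firms' Problems

The main tool is an estimate of revenues in terms of the truncated mean

$$S(\delta)=\operatorname{sgn}(\delta)\,\mathbb E\min\{\theta|\delta|,w\}.$$

**Lemma 2.** *In every equilibrium of every price subgame,*

$$R_i=wD_i^2+\kappa_iS(q_i-q_j)+O(|q_i-q_j|). \tag{3.4}$$

*Moreover, there is an absolute constant $C_0$ such that, if $w>0$ and $w\ge C_0|q_1-q_2|$, all prices charged lie in $[w/4,w]$ and both realized market shares are at least $1/4$.*

The error in (3.4) need not be differentiable, so we cannot take first-order conditions in quality. Deviations of size $\sqrt\ell$ give the following instead.

**Lemma 3.** *Fix the XAI levels and any equilibrium that follows them.*

*(a) Almost surely $q_i\le\kappa_i\ell+C\sqrt\ell$. Expected profits are $\pi_i=wD_i^2+O(\ell^2)$.*

*(b) In the Zipf market, if $w\le H$ and $w$ exceeds an absolute constant, then almost surely $q_i=\kappa_i\ell+O(\sqrt\ell)$.*

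Proofs not given in the text are in the Appendix.

## 4. Regulated XAI (Exogenous $\xi$)

### 4.1. Full and Partial Explanations

We begin with the benchmark.

**Proposition 1.**

*(a) In every market, the full mandate has an equilibrium with $CS\ge\mu-C$. If $\mu$ exceeds an absolute constant, all its equilibria have $CS\ge\mu/C$.*

*(b) In the Zipf market, every equilibrium at levels with $w=0$ has $q_i\le1$, $\pi_i\le1/2$ and $CS\le W\le\mu$. This covers the full mandate and, under the same method, every mandate.*

The first best has one firm supply quality $\mu$ and yields welfare $\mu^2/2$. The full mandate can therefore leave a great deal unrealized. The next result limits how much of it other XAI levels can recover.

**Theorem 1.** *In every market, at every pair of XAI levels and in every equilibrium,*

$$CS\le W\le\mu\bigl(\kappa L+C\sqrt L\bigr).$$

Intuitively, a width $w$ buys quality worth at most about $\kappa\mu\ln w$, and it imposes misfit of order $w$. Widths much larger than $\mu$ do not pay. The Zipf market attains this ceiling.

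**Theorem 2.** *Fix $\lambda>0$ and let $H$ be sufficiently large. In the Zipf market, at any levels with $w\ge\lambda\mu$, every equilibrium satisfies*

$$CS=\mu\bigl(\kappa L+O(\sqrt L)\bigr),\qquad W=\mu\bigl(\kappa L+O(\sqrt L)\bigr),\qquad \pi_i=wD_i^2+O(L^2).$$

The divergence of $CS/\mu$ does not depend on netting out $V$. In these outcomes, $V=6\mu$ gives every customer nonnegative utility. Adding it to the surplus under both policies divides the limiting ratio by 7.

### 4.2. Mandatory XAI

A mandate has $\kappa=1/3$. Under different methods, the Zipf market has $w=4\mu(1-\xi)$. Under the same method, a customer's misfit is equal at the two firms, so the firms' game does not depend on $\xi$. Theorems 1 and 2 now give the following.

**Proposition 2.**

*(a) Under different methods, every equilibrium of every mandate has $W\le\mu(L/3+C\sqrt L)$. In the Zipf market, for fixed $\xi<1$ and $H\to\infty$, every equilibrium has $CS=\mu(L/3+O(\sqrt L))$ and $\pi_i=(1-\xi+o(1))\mu$.*

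*(b) Under the same method, a mandate $\xi$ has the same equilibria as the full mandate, with $CS$ and $W$ lower by $t(1-\xi)/4$.*

For example, take the Zipf market with different methods. By Proposition 1(b), raising the mandate from $0.99$ to $1$ destroys all but a vanishing share of consumer surplus and of each firm's profit as $H\to\infty$.

### 4.3. Optional XAI

MMDS find that unregulated firms with different methods mirror each other's XAI levels in explanation-dominated markets. An approximate version holds for every $F$, and it lowers the ceiling.

**Lemma 4.** *Under different methods, every equilibrium of optional or unregulated XAI has $|\tau_1-\tau_2|=O(\ell^2)$ and $W\le\mu(L/3+C\sqrt L)$.*

Firms with the same method face the opposite incentive, since unequal levels are their only source of horizontal differentiation.

**Proposition 3.** *In the Zipf market with $H$ large, optional XAI with standard $\xi=1$ has an equilibrium. In every equilibrium:*

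*(a) under different methods, neither firm adopts the standard, and $CS$ and $W$ equal $\mu(L/3+O(\sqrt L))$;*

*(b) under the same method, exactly one firm adopts it, and $CS$ and $W$ equal $\mu(4L/9+O(\sqrt L))$.*

## 5. Regulatory Insights

### 5.1. Mandatory vs. Optional XAI

The welfare ranking that MMDS report for uniform tastes does not extend to general tastes. In the Zipf market with a shared method, every mandate yields $W\le\mu$, whereas an optional standard yields about $4\mu L/9$. The policy-maker gains an unbounded factor by publishing the full standard and not enforcing it.

### 5.2. XAI Fairness

In MMDS, *vertical fairness* amounts to $\xi_1=\xi_2$ and *horizontal fairness* to $\xi_1=\xi_2=1$. Consider the Zipf market as $H\to\infty$, and compare with the levels $(1,0)$. Horizontal fairness divides the best attainable welfare by $(4/9+o(1))\ln\Lambda$. Under the same method, vertical fairness does too. Under different methods, vertical fairness divides it by $4/3+o(1)$. These statements follow from Proposition 1 and Theorems 1 and 2.

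### 5.3. Who Is Harmed?

A policy-maker who counts customers, rather than adding up their surplus, sees these examples very differently.

**Proposition 4.** *Suppose that an equilibrium at some pair of levels has $CS\ge k\mu$, where $k$ exceeds an absolute constant. Then every price charged is at least $\exp(k/\kappa-C\sqrt k)$. The fraction of customers who weakly prefer this equilibrium, in expected utility, to any given equilibrium of the full mandate is at most*

$$\exp\bigl(-k/\kappa+C\sqrt k\bigr).$$

*The outcomes of Theorem 2 attain both exponents up to $O(\sqrt k)$, with $k=CS/\mu$.*

Incomplete explanations finance quality by raising prices for everyone. When the resulting gain is large, it accrues to the few customers who value quality most.

## 6. Unregulated XAI (Endogenous $\xi$)

With a shared method, firms reach the ceiling of Theorem 1 on their own.

**Proposition 5.** *In the Zipf market with the same method and $H$ large, the unregulated game has an equilibrium. Its outcome is unique up to the names of the firms and involves no randomization. It has $(\xi_1,\xi_2)=(1,0)$ and*

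$$(q_1,q_2)=\left(\tfrac49L,\tfrac29L\right)+O(\sqrt L),\qquad (\pi_1,\pi_2)=\left(\tfrac49\mu,\tfrac19\mu\right)+O(L^2),\qquad CS=\mu\left(\tfrac49L+O(\sqrt L)\right).$$

Every mandate in this market gives $\pi_i\le1/2$ and $CS\le\mu$. Mandatory XAI at any level thus harms both firms, and consumers in aggregate, by unbounded factors.

## 7. Conclusion

Define the *harm factor* of the full mandate relative to a regime as a ratio. The numerator is the supremum of $CS$ over the regime's policies and equilibria. The denominator is the supremum of $CS$ over the equilibria of the full mandate, which is positive for large $\Lambda$.

**Theorem 3.** *As $\Lambda\to\infty$, the supremum of the harm factor over markets with index $\Lambda$ is given by the following table, up to an additive $O(\sqrt{\ln\Lambda})$. The same table holds with $W$ in place of $CS$.*

| Regime | Different methods | Same method |
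|---|---|---|
| Mandatory | $\frac13\ln\Lambda$ | exactly $1$ |
| Optional | $\frac13\ln\Lambda$ | $\frac49\ln\Lambda$ |
| Unregulated | at most $\frac13\ln\Lambda$ | $\frac49\ln\Lambda$ |
| Firm-specific | $\frac49\ln\Lambda$ | $\frac49\ln\Lambda$ |

*Proof.* By Proposition 1, the denominator is always at least $\mu-C$, and it is at most $\mu$ in the Zipf market. Theorem 1 and Lemma 4 give the upper bounds. Propositions 2, 3 and 5 give the lower bounds and the entry $1$ in the first three rows. Theorem 2 at levels $(1,0)$ gives the lower bounds in the last row. Lemma 1 supplies the equilibria at fixed levels. ■

By Proposition 1(a), the ceiling remains $O(\ln\Lambda)$ even against the worst equilibrium of the full mandate.

The warning of MMDS can therefore be strengthened from possible harm to unbounded harm in every equilibrium. Within this model, however, a large factor requires extremely heavy-tailed tastes, and the loss then falls on very few customers.

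## 8. Suggestions for Future Work

For unregulated firms with different methods we prove only the upper bound, because we have not established that an equilibrium with deterministic levels exists. Explicit error terms would make the bounds useful for moderate $\Lambda$. It would also be interesting to allow correlation between $x$ and $\theta$, since Lemma 2 relies on their independence.

# Appendix: Proofs

In a price subgame, label the firms so that $\Delta=q_1-q_2\ge0$. A customer prefers firm 1 when $X=\theta\Delta+\varepsilon$ exceeds $p_1-p_2$. Unless $w=\Delta=0$, the variable $X$ is atomless. Revenues are then continuous, and every price in an equilibrium support is a best reply.

## A1. A Bound on Equilibrium Prices

**Lemma A1.** *Let $K>0$ and $0\le b\le K/100$, and suppose that $\Pr(|X|\ge y)\le b/y$ for all $y\ge K$. Let $M$ be the highest price in either support of a price equilibrium. Then $M\le100K$ or $\min\{R_1,R_2\}\le100b$.*

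*Proof.* Let $T_j(y)=\Pr(p_j\ge y)$. A firm that undercuts its rival by at least $K$ serves at least $99\%$ of the market. Since firm $i$ could charge $y-K$,

$$T_j(y)\le\frac{R_i}{0.99(y-K)}\qquad(y>K). \tag{A.1}$$

Suppose that $M>100K$ and $R_1,R_2>100b$. Put $\rho_i=R_i/M>0$ and $J=[M-3K,M]$. Firm $i$'s expected demand is at least $\rho_i$ at almost every price it charges. By (A.1),

$$T_j(M-4K)\le1.07\rho_i,\qquad T_j(M/2)\le2.1\rho_i .$$

At a price $p\in J$, firm $i$'s expected sales on the event $p_j<p-K$ are at most

$$0.01\,T_j(M/2)+\frac{b}{0.47M}\le0.05\rho_i. \tag{A.2}$$

The two terms account for $p_j\ge M/2$ and $p_j<M/2$. Hence an optimal price $p\in J$ for firm $i$ implies $T_j(p-K)\ge0.95\rho_i$.

One firm puts positive probability on $[M-K,M]$. By the last implication, its rival puts positive probability on $[M-2K,M]$. Applying the implication to the rival as well, we obtain $\Pr(p_j\in J)\ge0.95\rho_i$ for both $j$.

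Conditional on both prices lying in $J$, some firm $i$ has an expected share of at most $1/2$. Conditional only on $p_i\in J$, its expected demand is therefore at most

$$T_j(M-4K)-\tfrac12\Pr(p_j\in J)+0.05\rho_i\le(1.07-0.475+0.05)\rho_i<\rho_i .$$

This is a contradiction. ■

If $w+\Delta>0$, the lemma applies with

$$K=200(w+\Delta),\qquad b=2\Delta, \tag{A.3}$$

because $|X|\ge y\ge K$ implies $\theta\Delta\ge y/2$. Either alternative gives $\min\{R_1,R_2\}\le100K$. Firm $j$ almost never charges less than $R_j$, so (A.1) gives $R_j\le K+R_i/0.99$. Therefore

$$R_1,R_2\le C(w+\Delta). \tag{A.4}$$

If $w=\Delta=0$, take $b=0$ and let $K\to0$ to reach the same conclusion.

## A2. Proof of Lemma 1

**Prices.** If $w=\Delta=0$, zero prices are an equilibrium. Otherwise let $B=1+w+\bar\theta\Delta$, where $\bar\theta$ is the top of the support of $F$. Then $|X|<B$. With prices capped at $200B$, the game has continuous payoffs and compact strategy sets, so it has a mixed equilibrium (Glicksberg, 1952).

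The proof of Lemma A1 uses only deviations below $M$. It thus applies to the capped game with $K=B$ and $b=0$, and there are two cases.

- If $M\le100B$, prices above the cap sell nothing. We have an equilibrium of the uncapped game.
- If $R_j=0$ for some $j$, then $p_i\le B$ almost surely by (A.1). Replace $p_j$ by $\min\{p_j,2B\}$. Firm $i$'s revenue is unchanged at prices up to $B$, weakly lower elsewhere, and zero above $3B$. Firm $j$ earns zero at every price. Again we have an equilibrium of the uncapped game.

The same argument shows that every equilibrium revenue pair of the uncapped game is attained with prices at most $100B$.

**Qualities when $w=0$.** Fix a price equilibrium for $\Delta=1$, with revenues $(r_1,r_2)$, and scale it by $\Delta$ in every subgame. Firm 1 can charge the monopoly price, so $r_1\ge1$. Also $r_1\le C$ by (A.4).

The qualities $(r_1,0)$ are an equilibrium. Firm 1 maximizes $r_1q-q^2/2$. Firm 2 earns $r_2(r_1-q)-q^2/2$ for $q\le r_1$, which is largest at zero. It earns $r_1(q-r_1)-q^2/2<0$ for $q>r_1$.

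**Qualities when $w>0$.** We use the theorem of Simon and Zame (1990). Suppose that strategy sets are compact metric spaces, and that the payoff correspondence is bounded and upper hemicontinuous with nonempty, compact, convex values. Then some measurable selection from it has a mixed equilibrium.

Restrict qualities to $[0,\bar q]$. Revenues are jointly continuous in qualities and prices, and equilibrium prices can be taken in a common compact set. The correspondence of equilibrium profits is therefore nonempty and bounded, with a closed graph. Its convex hull satisfies the theorem's hypotheses. A measurable choice of price equilibria, together with the public signal, implements the resulting selection.

Finally, by (A.4), a deviation to $q>\bar q$ earns at most $C(w+q)-q^2/2$ under any price equilibrium. This is negative if $\bar q$ is large. ■

## A3. Proof of Lemma 2

If $w=0$ or $w<C_0\Delta$, every term of (3.4) is $O(\Delta)$, by (A.4) and $|S|\le w$. So assume that $w>0$ and $w\ge C_0\Delta$, with $C_0$ large.

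**Step 1: prices are $O(w)$.** At least half of the customers have $\theta\Delta<w/256$, and this event is independent of $\varepsilon$. Choose $i$ with $a_i\ge w/2$. Its explanation advantage exceeds $w/4$ with probability at least $1/4$. The price $w/8$ therefore guarantees it revenue $w/64$, and so $p_i\ge w/64$ almost surely.

Firm $j$'s explanation advantage exceeds $-w/256$ with probability at least $1/256$. The price $w/128$ therefore earns it at least $2^{-16}w$. For large $C_0$, both revenues exceed $200\Delta$. Lemma A1 with (A.3) gives $M\le Cw$.

**Step 2: every price in firm $i$'s support is within $w/100$ of $wD_i$.** Rescale so that $w=1$. Firm $i$'s demand differs from the Hotelling demand

$$\min\{1,(a_i-p_i+p_j)^+\}$$

by at most $\mathbb E\min\{\theta\Delta,1\}$. By (3.2), this tends to zero with $\Delta$, uniformly in $F$.

Suppose that the claim fails for every $C_0$. Then there is a sequence of games with $\Delta\to0$, each with an equilibrium and a support point violating the claim. By Step 1, we may pass to a subsequence along which the $a_i$, the strategies (weakly) and the violating points converge. The limit strategies are an equilibrium of the Hotelling game with positive revenues, and the limit point is a best reply.

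We identify this equilibrium by the usual argument on extreme strategies (cf. Milgrom and Roberts, 1990). Against a price $p$, firm $i$'s Hotelling revenue increases strictly up to

$$g_i(p)=\max\left\{\frac{a_i+p}{2},\,p-a_j\right\}=D_i+\max\left\{\frac{p-D_j}{2},\,p-2D_j\right\},$$

and then decreases strictly until it reaches zero. The function $g_i$ is increasing. Since revenues are positive, the lowest and highest support points satisfy $m_i\ge g_i(m_j)$ and $M_i\le g_i(M_j)$.

The first pair of inequalities gives $m_i-D_i\ge(m_j-D_j)/2$ for both firms, so $m_i\ge D_i$. For $z=\max_i(M_i-D_i)\ge0$, the second pair gives $z\le\max\{z/2,z-1/3\}$, so $z=0$. The limit equilibrium is thus $(D_1,D_2)$, and firm $i$'s only best reply is $D_i$. This is a contradiction.

**Step 3: first-order conditions.** Return to the original scale. Put $y=a_2+p_1-p_2$ and $A(y)=\mathbb E\min\{\theta\Delta,y\}$. On the supports, $|y-wD_2|\le w/50$, so $w/4<y<3w/4$. In this range the market shares are

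$$d_2=\frac{\mathbb E(y-\theta\Delta)^+}{w}=\frac{y-A(y)}{w},\qquad d_1=1-d_2. \tag{A.5}$$

By (3.2), $A(y)/w$ is small when $C_0$ is large. This and Step 2 prove the claims about shares and prices.

Write $S=S(\Delta)=A(w)$. For $w/4\le y\le w$ we have $0\le A'(y)=\Pr(\theta\Delta>y)\le4\Delta/w$, and hence $A(y)=S+O(\Delta)$. At each support point, firm $i$'s first-order condition is

$$w\,\mathbb E d_i=p_i\,\mathbb E[1-A'(y)]=p_i+O(\Delta),$$

where expectations are over the rival's price. By (A.5),

$$2p_1=a_1+\mathbb Ep_2+S+O(\Delta),\qquad 2p_2=a_2+\mathbb Ep_1-S+O(\Delta).$$

Take expectations, solve for the mean prices and substitute back. On the supports,

$$p_1=wD_1+S/3+O(\Delta),\qquad p_2=wD_2-S/3+O(\Delta).$$

Hence

$$R_i=\frac{p_i^2}{w}+O(\Delta)=wD_i^2\pm\frac23D_iS+\frac{S^2}{9w}+O(\Delta),$$

with the plus sign for firm 1. Finally, (3.2) and $1+\ln u\le2\sqrt u$ give $S^2\le4w\Delta$. ■

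## A4. Proof of Lemma 3

**(a)** The function $S(\delta)$ is the expectation of $\theta\delta$ truncated to $[-w,w]$. For $h\ge1$, (3.2) therefore gives

$$S(\delta)-S(\delta-h)\le\mathbb E\min\{\theta h,2w\}\le h(\ell+2).$$

Let $Q$ be the highest quality in either support. Almost every quality played is optimal. Let $q\le Q$ be optimal for firm $i$, and let $1\le h\le q$. Lowering quality by $h$ saves $qh-h^2/2$. By Lemma 2, it loses at most $\kappa_ih(\ell+2)+CQ$ in revenue. Thus

$$q-h/2\le\kappa_i(\ell+2)+CQ/h. \tag{A.6}$$

If $Q\ge2$, apply (A.6) to an optimal $q\ge Q/2$ with $h=q$. This shows that $Q=O(\ell)$. Now apply it to any optimal $q\in[\sqrt\ell,Q]$ with $h=\sqrt\ell$. This gives $q\le\kappa_i\ell+C\sqrt\ell$.

Quality costs are $O(\ell^2)$, and so is $S(q_i-q_j)$ by (3.2). Lemma 2 gives the estimate of profits.

**(b)** Put $h=\sqrt\ell$. For large $w$, part (a) gives $Q+h\le\ell$, and we have $1\le w/\ell\le H$. For $|\delta|\le\ell$,

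$$S'(\delta)=\mathbb E\bigl[\theta\,\mathbf 1\{\theta|\delta|<w\}\bigr]\ge c\ln(w/\ell)\ge\ell-C\sqrt\ell .$$

Raising an optimal quality $q\le Q$ by $h$ costs $qh+h^2/2$. By Lemma 2, it adds at least $\kappa_ih(\ell-C\sqrt\ell)-C\ell$ to revenue. Optimality gives $q\ge\kappa_i\ell-C\sqrt\ell$. ■

## A5. Proof of Proposition 1

**(a)** Consider any price equilibrium with $\Delta=1$. By (A.1), (A.3) and (A.4), $yT_1(y)\le C$ for all $y\ge0$. A customer buys from firm 2 only if $\theta\le p_1$. The expected value of the quality forgone in this way is at most $\mathbb E[\theta T_1(\theta)]\le C$. Total payments are also at most $C$. By scaling, every price equilibrium at qualities $q_1\ge q_2$ gives

$$CS\ge\mu q_2+(\mu-C)\Delta\ge(\mu-C)\max\{q_1,q_2\}.$$

The equilibrium constructed in A2 has highest quality $r_1\in[1,C]$. This proves the first claim.

In an arbitrary equilibrium, put $m=\mathbb E\max\{q_1,q_2\}$. Each profit is at most $Cm$ by (A.4). A quality leader earns revenue of at least $\Delta$, so choosing quality 1 earns a profit of at least $1/2-m$. Thus $m\ge1/(2C+2)$, which proves the second claim.

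**(b)** Let $\Delta=1$. Against a price $p_2$, firm 1's revenue at a price $p$ equals $p$ for $p\le1+p_2$. Beyond that point it equals

$$\frac{p}{p-p_2}\cdot\frac{(H-p+p_2)^+}{H-1},$$

which decreases strictly until it reaches zero. Since $R_1\ge1$, the highest support points satisfy $M_1\le1+M_2$. Firm 2 then sells nothing at $M_2$, so $R_2=0$. This forces $p_1\le1$ almost surely, because otherwise a small positive price would earn firm 2 a positive revenue. Hence $R_1=1$.

By scaling and (A.4), $R_i=(q_i-q_j)^+$ in every price equilibrium. Profit is strictly decreasing in own quality above 1, so $q_i\le1$. It follows that $W\le\mu$ and $\pi_i\le\max_q(q-q^2/2)=1/2$. ■

## A6. Proofs of Theorems 1 and 2

**Theorem 1.** By Lemma 3, the highest quality satisfies $Q\le\kappa\ell+C\sqrt\ell$. If $w$ exceeds an absolute constant, then $w\ge C_0Q$, and each firm serves at least a quarter of the market.

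Under different methods, total misfit is then at least $(\tau_1+\tau_2)\int_0^{1/4}x\,dx=w/32$. Under the same method, it is at least $2\max\{\tau_1,\tau_2\}\int_0^{1/8}x\,dx\ge w/32$. So for every $w$,

$$W\le\mu(\kappa\ell+C\sqrt\ell)-w/32+C .$$

Put $u=\ln(1+w/\mu)$. Then $\ell\le L+u$, and

$$\frac W\mu\le\kappa L+C\sqrt L+\left[\kappa u+C\sqrt u-\frac{e^u-1}{32}\right]+C .$$

The bracket is bounded above by an absolute constant, and $L\ge1$. ■

**Theorem 2.** For large $H$, we have $\lambda\mu\le w\le4\mu\le H$ and $|\ell-L|\le\sqrt L$. By Lemma 3(b), a firm with $\kappa_i=\kappa$ has quality $\kappa L+O(\sqrt L)$. Its price is at most $w\le4\mu$ by Lemma 2, and misfit is at most $t=2\mu$. Every customer can buy from this firm, and so has utility, net of $V$, of at least

$$\theta(\kappa L-C\sqrt L)-6\mu. \tag{A.7}$$

Averaging gives the lower bound on $CS$, and hence on $W$. Theorem 1 gives the upper bounds, and Lemma 3(a) gives the profits. ■

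## A7. Proofs of Lemma 4 and Proposition 3

**Lemma 4.** If $\tau_1=\tau_2$, apply Theorem 1. Otherwise let $\tau_i<\tau_j$. In either regime, firm $i$ can copy its rival's level, which at most doubles $w$. By Lemma 3(a), its gain is, up to $O(\ell^2)$,

$$\frac{\tau_j}{2}-\frac{(\tau_i+2\tau_j)^2}{9w}=\frac{(\tau_j-\tau_i)(\tau_j+2\tau_i)}{18w}\ge\frac{\tau_j-\tau_i}{18}.$$

So $\tau_j-\tau_i=O(\ell^2)$ in equilibrium. Since $\kappa=1/3+(\tau_j-\tau_i)/(9w)$,

$$\kappa\ell=\ell/3+O\bigl(\ell\min\{1,\ell^2/w\}\bigr)=\ell/3+O(1).$$

Thus $Q\le\ell/3+C\sqrt\ell$, and the proof of Theorem 1 applies with $1/3$ in place of $\kappa$. ■

**Proposition 3.** Lemma 1 provides continuation equilibria. By Lemma 3(a), any choice of them gives the following profits, up to $O(L^2)$.

| Methods | Neither adopts | Sole adopter | Sole non-adopter | Both adopt |
|---|---|---|---|---|
| Different | $\mu$ | $8\mu/9$ | $2\mu/9$ | $0$ |
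| Same | $0$ | $4\mu/9$ | $\mu/9$ | $0$ |

Note that $L^2=o(\mu)$. Under different methods, not adopting is strictly dominant. Under the same method, each firm strictly prefers the action its rival does not take. Theorem 2 completes the proof. ■

## A8. Proof of Proposition 4

Since $CS\le\mu Q$, Lemma 3 gives $k\le\kappa\ell+C\sqrt\ell$. Hence $\ell\ge k/\kappa-C\sqrt k$. For large $k$ we therefore have $w\ge C_0Q$, and all prices are at least $w/4$. This proves the bound on prices, and it shows that a customer's net utility is at most $\theta Q-w/4$.

Under the full mandate, each customer's expected net utility is at least $-\mathbb E\min\{p_1,p_2\}\ge-\mathbb E(R_1+R_2)\ge-C$, by (A.4) and Lemma 3(a). A customer who weakly prefers the other equilibrium must thus have $\theta\ge(w/4-C)/Q$. The fraction of such customers is at most

$$\frac{Q}{w/4-C}\le C\ell e^{-\ell}\le\exp\bigl(-k/\kappa+C\sqrt k\bigr).$$

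In Theorem 2, $k=CS/\mu$ satisfies $\mu=\exp(k/\kappa+O(\sqrt k))$, and prices are at most $4\mu$. For large $H$, (A.7) gives every customer with $\theta>\mu$ a net utility above $\theta$. The full mandate gives that customer at most $\theta$, by Proposition 1(b). These customers have mass at least $1/(2\mu)$. ■

## A9. Proof of Proposition 5

Label the firms so that $\xi_1\ge\xi_2$. Then $w=\mu(\xi_1-\xi_2)$ and $a_2=0$. If $w>0$, then $(D_1,D_2)=(2/3,1/3)$. We first show that for $w\in[\mu/2,\mu]$ the continuation outcome is unique and pure, and that both profits increase strictly in $w$. Terms $o(1)$ are uniform as $H\to\infty$.

**Prices.** By Lemma 3(b), equilibrium qualities lie in the interior of the box $|q_i-\kappa_iL|\le L/20$. On this box, $L/10\le\Delta\le L/3$. Put

$$P_i=p_i/w,\qquad Y=P_1-P_2,\qquad s=\Delta/w,\qquad \sigma=s(1-\ln s).$$

Then $(c,s,\sigma)\to(1,0,0)$. By Step 2 of A3, equilibrium prices lie in the box $|P_i-D_i|\le1/100$. There $1\le Y/s\le H$, and substituting (3.3) into (A.5) gives

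$$d_2=c\,(Y-s\ln Y-\sigma).$$

The Jacobian of the marginal revenues $\partial(P_id_i)/\partial P_i$ on the price box is

$$\begin{pmatrix}-2&1\\1&-2\end{pmatrix}+o(1).$$

Each revenue is thus strictly concave in own price on the box, so equilibrium prices are pure. The Jacobian has a negative definite symmetric part, so the first-order conditions have at most one solution in the box.

By the implicit function theorem, this solution is a smooth function of $(c,s,\sigma)$, treated as independent parameters near $(1,0,0)$. Since $\sigma'=-\ln s$ and $\sigma''=-1/s$, we can write $R_i=w\varphi_i(s)$ with

$$\varphi_i=D_i^2+o(1),\qquad \varphi_i'=O(|\ln s|),\qquad \varphi_i''=O(1/s).$$

Consequently,

$$\frac{\partial R_i}{\partial w}=D_i^2+o(1),\quad \frac{\partial R_i}{\partial\Delta}=O(L),\quad \frac{\partial^2R_i}{\partial\Delta^2}=O(1/L),\quad \frac{\partial^2R_i}{\partial\Delta\,\partial w}=O(1/w). \tag{A.8}$$

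**Qualities.** By (A.8), the Jacobian of the marginal profits on the quality box is $-I+o(1)$. As before, equilibrium qualities are pure and unique. They exist by Lemma 1. The implicit function theorem gives $dq_i/dw=O(1/w)$, and hence

$$\frac{d\pi_i}{dw}=D_i^2+o(1)+O(L/w)>0\qquad(\mu/2\le w\le\mu). \tag{A.9}$$

**Levels.** Suppose that $\xi_1-\xi_2<1/2$. Then firm 1 moving to 1, or firm 2 moving to 0, increases $w$ by at least $\mu/4$. By Lemma 3(a), that firm gains at least $\mu/36-O(L^2)>0$. If $1/2\le\xi_1-\xi_2<1$, some firm can widen the gap, and it gains by (A.9). Only $(1,0)$ remains.

A deviation from $(1,0)$ reduces $w$ and cannot reverse the order of the levels. If the new width is at least $\mu/2$, the deviator loses by (A.9). Otherwise it loses at least $\mu/18-O(L^2)>0$ by Lemma 3(a). With continuation equilibria from Lemma 1, the levels $(1,0)$ therefore form an equilibrium. Lemma 3 and Theorem 2 give the stated estimates. ■
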